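# How Well Can Incremental Dynamic Programming Approximate?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pure dynamic programming (DP) algorithms for maximization use only max and addition. In incremental ones, every addition has a variable as an operand. Jukna showed that making a pure algorithm incremental can cause a super-polynomial blow-up. We ask whether this can be avoided by settling for an approximate answer. For Jukna's problem it can, but in general it cannot. We give an explicit problem with n ground elements which pure DP solves exactly with $n^{1+\varepsilon}$ operations, and which incremental DP of polynomial size cannot approximate within the factor $n^{1/2-\varepsilon}$. The exponent 1/2 is optimal. We also determine the worst-case tradeoff. If a pure algorithm has size s and feasible solutions have at most d elements, then for $1\le k\le\log d$ the best factor that can be guaranteed in incremental size $O(s^{k+1})$ is $d/(1+\frac{\ln d}{k})^{\Theta(k)}$.

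*Key words:* Dynamic programming, Approximation, Tropical branching programs, Lower bounds

## 1. Introduction

A family $\mathcal F$ of subsets (*feasible solutions*) of an n-element ground set defines a 0-1 maximization problem: for nonnegative weights x, compute $f(x)=\max_{F\in\mathcal F}\sum_{e\in F}x_e$. A *pure* DP algorithm is a circuit whose inputs are the variables $x_e$ and whose other gates are max and + operations of fanin two. Its *size* is the number of gates, inputs included. It is *incremental* if every + gate has a variable among its two inputs. An algorithm G *approximates* the problem within a factor r if $f(x)/r\le G(x)\le f(x)$ for all $x\ge0$.

Building on work of Hrubeš and Yehudayoff [4], Jukna [6] separated the two kinds of algorithms. In his problem, the n nodes of a complete binary tree are labeled by elements of $\mathbb Z_n$ *additively*: the label of each inner node is the sum of the labels of its sons. Giving label i to node u earns $x_{u,i}$. Pure DP finds the maximum in size $O(n^3)$, whereas incremental DP needs size $n^{\Omega(\log n)}$.

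This gap depends on the answer being exact. As we will see in Lemma 1, incremental algorithms of polynomial size approximate the same problem within every constant factor r > 1. This suggests the following question:

- If a maximization problem has a small pure DP algorithm, how well can a small incremental DP algorithm approximate it?

The earlier results known to us do not answer this. The results on incremental algorithms in [6, 8] concern exact computation. Jukna and Seiwert [7] proved lower bounds for approximation, but these hold against all pure algorithms, and so give no separation. The bounds of [5] on approximating Knapsack concern a different model, in which the algorithm may test its inputs.

Two factors can be achieved for *every* problem by incremental algorithms of linear size. One is the maximum size d of a feasible solution: just output the heaviest usable element. The other is $2\sqrt n$ (Lemma 2). We show that, in the worst case, having a small pure algorithm improves on these factors only marginally.

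The simplest of our problems is an iterated version of the polynomial designs used in [7]. Take the complete q-ary tree of depth L, whose nodes are the strings of length at most L over the field $\mathbb F_q$. Choose a polynomial $P_u$ of degree less than t for each inner node u. This gives each leaf $w=w_1\dots w_L$ the label

$$\lambda_w=\big(P_{\emptyset}(w_1),\,P_{w_1}(w_2),\,\dots,\,P_{w_1\dots w_{L-1}}(w_L)\big).\tag{1}$$

The problem is to maximize $\sum_w x_{w,\lambda_w}$ over all choices of the polynomials. It has $n=q^{2L}$ ground elements, and gives part (a) of our first theorem.

**Theorem 1.** *Fix $0<\varepsilon<1/3$. Each of the following holds for an explicit maximization problem with n ground elements, for infinitely many n. Hidden constants depend on ε.*

*(a) A pure DP algorithm of size $n^{1+\varepsilon}$ solves the problem, but incremental DP algorithms approximating it within $n^{1/2-\varepsilon}$ need size $n^{\Omega(\log n/\log\log n)}$.*

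*(b) A pure DP algorithm of size $n^{O(1)}$ solves the problem, but incremental DP algorithms approximating it within $n^{1/3-\varepsilon}$ need size $n^{\Omega(\log n)}$.*

The exponent 1/2 in (a) is optimal. So is the size bound in (b), since size $n^{O(\log n)}$ suffices even for an exact solution. The second theorem tells how much can be gained over the trivial factor d. Logarithms written as log are binary.

**Theorem 2.** *There is an absolute constant C such that the following holds for all integers $1\le k\le\log d$.*

*(a) Suppose that a maximization problem has feasible solutions with at most d elements and is solved by a pure DP algorithm of size s. Then an incremental DP algorithm of size at most $7s^{k+1}$ approximates it within $d/(1+\frac{\ln d}{k})^{k}$.*

*(b) If d is a power of two, there is an explicit problem as in (a), with $s\le2^{(\log d)^{O(1)}}$, which no incremental DP algorithm of size at most $7s^{k+1}$ approximates within a factor smaller than $d/(1+\frac{\ln d}{k})^{Ck}$.*

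Thus a polynomial increase in size always improves the trivial factor by a power of log d, and in general by no more than that. All our lower bounds hold even if the algorithm only has to work on 0-1 weightings, and even if max operations have unbounded fanin. We do not consider minimization.

Theorem 2(a) is given by Lemma 3. Theorems 1(a), 2(b) and 1(b) are proved in Sections 4, 5 and 6, respectively.

## 2. Upper bounds

We begin with the problem of [6].

**Lemma 1.** *For every integer $k\ge2$, the maximization problem on additive labelings can be approximated within $k/(k-1)$ by an incremental DP algorithm of size $n^{O(k)}$.*

*Proof.* Choose $i\in\{0,\dots,k-1\}$ and split the nodes of the tree into pieces. The top piece consists of the nodes of depth at most i. For every inner node u of depth congruent to i modulo k, the descendants of u at distances $1,\dots,k$ form another piece. In each piece of the latter kind, delete one path leading from a son of u to the bottom of the piece. What remains of each piece is a collection of complete binary trees of depth less than k.

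Label these small trees additively, independently of each other. Any such labeling extends to an additive labeling of the whole tree: going downwards, give each deleted node the label of its father minus the label of its brother. Hence the maximum weight G(x) of these partial labelings, over all choices of i and of the paths, is at most f(x).

If i and the paths are chosen uniformly at random, then a fixed node is deleted with probability at most $\frac1k\sum_{j=1}^k2^{-j}<\frac1k$. Restricting an optimal labeling therefore shows that $G(x)\ge(1-1/k)f(x)$.

The optimum for one small tree is expressed by a (max,+) formula of size $n^{O(k)}$, obtained by unfolding the recursion $F_{v,a}=x_{v,a}+\max_c(F_{v',c}+F_{v'',a-c})$, where v′, v″ are the sons of v. The pieces are optimized independently, so G also has a formula of size $n^{O(k)}$. Finally, the rules $y+\max(g,g')=\max(y+g,y+g')$ and $y+(g+g')=(y+g)+g'$, where y is an already computed value, turn a formula into an incremental algorithm of proportional size. □

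The next lemma is a simple case of the peeling argument used for sketching valuations [2].

**Lemma 2.** *Every maximization problem with n ground elements can be approximated within $2\sqrt n$ by an incremental DP algorithm of size O(n).*

*Proof.* Take a maximal collection of disjoint sets, each of which has at least $\sqrt n$ elements and lies in a feasible solution. Output the maximum of the weights of these sets and of the single elements occurring in feasible solutions. There are at most $\sqrt n$ sets, and every feasible solution has fewer than $\sqrt n$ elements outside their union. □

To prove Theorem 2(a), we evaluate the given circuit with a stack of bounded height, and drop a summand when the stack is full. Bounded stacks are familiar from the simulation of grammars by finite automata; see [3]. The point here is to estimate how much weight survives. For $m\ge1$, let

$$p_j(m)=\frac1m\sum_{i=0}^j\frac{(\ln m)^i}{i!},\qquad p_{-1}(m)=0 .$$

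This is the probability that a Poisson variable with mean $\ln m$ is at most j, so it is nonincreasing in m. For $1\le a\le m$, such a variable is a sum of independent Poisson variables with means $\ln a$ and $\ln(m/a)$. The second one vanishes with probability a/m. Hence

$$p_j(m)\le\frac am\,p_j(a)+\Big(1-\frac am\Big)p_{j-1}(a).\tag{2}$$

**Lemma 3.** *Under the assumptions of Theorem 2(a), an incremental DP algorithm of size at most $7s^{k+1}$ achieves the factor $1/p_k(d)\le d/(1+\frac{\ln d}k)^k$.*

*Proof.* The stated inequality follows from $\binom ki k^{-i}\le1/i!$. We may assume $s\ge2$. We introduce a subproblem $V(\alpha)$ for every sequence α of at most k+1 gates of the given circuit, with $V(\emptyset)=0$. If g is an input $x_e$, let $V(\alpha g)=V(\alpha)+x_e$. If g has inputs g′ and g″, let $V(\alpha g)$ be the maximum of

- $V(\alpha g')$ and $V(\alpha g'')$, and
- $V(\alpha g'g'')$ and $V(\alpha g''g')$, provided that g is a + gate and $|\alpha|<k$.

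When the gates are numbered topologically, the recursion refers only to lexicographically smaller sequences. There are at most $2s^{k+1}$ nonempty sequences, each costing at most three operations. This gives the size bound. The output is V(g) for the output gate g. By induction, $V(\alpha)$ is at most the sum of the values of the gates in α, so the output is at most f(x).

Now fix x. Let m(g) = 1 for an input g, let $m(g)=m(g')+m(g'')$ for a + gate, and let a max gate inherit m from an input attaining the maximum at x. On the all-1 weighting, gate g has value at least m(g). So $m(g)\le d$ for the output gate, and it is enough to prove that

$$V(\alpha g)\ge V(\alpha)+p_j(m(g))\,g(x)\qquad\text{whenever } j\ge0\text{ and }|\alpha|\le k-j .$$

We use induction on g. Inputs and max gates are immediate. Let $g=g'+g''$, $a=m(g')$ and $b=m(g'')$. Then $V(\alpha g)-V(\alpha)$ is at least each of

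$$p_j(a)g'(x)+p_{j-1}(b)g''(x)\qquad\text{and}\qquad p_{j-1}(a)g'(x)+p_j(b)g''(x).$$

For j = 0 this follows from the first item of the recursion, and for $j\ge1$ from the second. Average the two bounds with weights a/(a+b) and b/(a+b). By (2), the coefficients of $g'(x)$ and $g''(x)$ are then both at least $p_j(a+b)$. □

For $k=\lfloor\log d\rfloor$ this algorithm is exact: if the summand with the smaller value of m is always put last, nothing has to be dropped. This gives the well-known upper bound $n^{O(\log n)}$ mentioned after Theorem 1.

## 3. Tropical branching programs

As in [6], we prove lower bounds for *tropical branching programs* (BPs). A BP is a directed acyclic multigraph with a source and a target, some of whose edges are labeled by variables. It outputs the largest sum of labels along a source-target path, and its size is its number of nodes. An incremental algorithm of size s yields a BP of size at most s+1. Namely, add a source with a labeled edge to each input, let unlabeled edges enter the max gates, and let one labeled edge enter each + gate.

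The argument of [6] uses the fact that an exact BP contains every feasible solution as a path. An approximating BP only needs a small fragment of each solution, and both the fragment and the order in which it is read may depend on the solution. We will therefore need problems in which *every* large fragment is hard to read in *every* order.

A *scheme* consists of a set W of *positions*, an alphabet Σ, and a finite set of *secrets*, each taking values in $\{0,1\}^b$. Every assignment σ of values to the secrets gives each position w a label $\lambda_w(\sigma)\in\Sigma$. In addition, each position has a designated *list* of secrets, which will only serve for counting. The maximization problem of the scheme has the ground set $W\times\Sigma$ and the feasible solutions

$$F_\sigma=\{(w,\lambda_w(\sigma)):w\in W\}.$$

A set U of positions *determines* a secret if any two assignments giving the same labels on U agree on this secret. In a sequence $w_1,\dots,w_M$ of distinct positions, the *prefix* of $w_i$ is $\{w_1,\dots,w_i\}$ and its *suffix* is $\{w_i,\dots,w_M\}$. A secret is *shared at* $w_i$ if it is on the list of $w_i$ and is determined both by the prefix and by the suffix. The scheme is *(m,K)-hard* if every sequence of more than m distinct positions has a member at which at least K secrets are shared.

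**Lemma 4.** *Let an (m,K)-hard scheme have b-bit secrets, lists of length at most h, and n ground elements. Every BP approximating its problem on all 0-1 weightings within a factor $r<|W|/m$ has size at least $2^{bK-h}/n$.*

*Proof.* We first recall the observation (cf. [6, 7]) that the labels of every source-target path are distinct and lie in one feasible solution. They are distinct because the output on a unit vector is at most 1. If P is the set of labels and x is its characteristic vector, then $|P|\le f(x)=\max_\sigma|P\cap F_\sigma|$, so P lies in some $F_\sigma$.

On the characteristic vector of $F_\sigma$, the output is at least $|W|/r>m$. So some path $\pi_\sigma$ carries more than m elements of $F_\sigma$. Write down the positions of these elements in the order of the path. At one of them, say w, a set Y of at least K secrets is shared. Associate with σ the triple (v,e,Y), where $e=(w,\lambda_w(\sigma))$ and v is the node entered by the edge of $\pi_\sigma$ labeled by $x_e$. If the BP has ℓ nodes, there are at most $\ell n2^h$ triples.

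Suppose that σ and σ′ have the same triple. Follow $\pi_\sigma$ up to v, and $\pi_{\sigma'}$ from there on. The labels of this path lie in some $F_\tau$. Then τ gives the same labels as σ on the prefix of w in the sequence of σ. Since the path carries e, it also gives the same labels as σ′ on the suffix of w in the sequence of σ′. Hence σ, τ and σ′ agree on Y.

Each triple is thus associated with at most a $2^{-bK}$ fraction of all assignments, and $\ell n2^h\ge2^{bK}$ follows. □

Hardness can be amplified. The *L-th power* of a scheme has positions $W^L$ and alphabet $\Sigma^L$. It has a separate copy of all secrets for every string u over W of length less than L. If $\sigma^u$ is the assignment to this copy, then the i-th letter of the label of $w=w_1\dots w_L$ is $\lambda_{w_i}(\sigma^{w_1\dots w_{i-1}})$. The list of w is the union, over all i, of the list of $w_i$ in the copy $w_1\dots w_{i-1}$.

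**Lemma 5.** *Let a scheme with $n_0\ge2$ ground elements be (m,K)-hard, $m\ge1$, and let its problem have a pure DP algorithm of size s. Then the problem of its L-th power has a pure DP algorithm of size at most $sn_0^L$, and this power is $\big((2m)^L|W|^j,\,jK\big)$-hard for every integer $j\ge1$.*

*Proof.* View the new ground elements as strings of length L over $W\times\Sigma$. Let $g(y)=x_y$ for such a string y. For a shorter string y, let g(y) be the optimum of the original problem under the weights $g(ye)$, $e\in W\times\Sigma$. The copies of the secrets are chosen independently, so $g(\emptyset)$ is the optimum of the new problem. This uses fewer than $n_0^L$ copies of the given algorithm.

Now take a sequence of distinct positions in $W^L$. Call a level i *costly* for a member w if at least K secrets of the copy $w_1\dots w_{i-1}$ are shared at w. For $u\in W^{i-1}$, let $C_u$ be the set of letters c such that level i is not costly for some member beginning with uc.

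We claim that $|C_u|\le m$. Otherwise, pick one such member for each $c\in C_u$, and order $C_u$ as these members occur in the sequence. In this sequence of positions of the original scheme, at least K secrets are shared at some c. The label of the member picked for a letter c′ contains $\lambda_{c'}(\sigma^u)$. So the corresponding secrets of the copy u are shared at the member picked for c, a contradiction.

By the claim, at most $m^{L-|I|}|W|^{|I|}$ members have a given set I of costly levels. Hence at most $2^Lm^L|W|^j$ members have fewer than j costly levels. At every other member, at least jK secrets are shared. □

## 4. Lower bound for the factor $n^{1/2-\varepsilon}$

*Proof of Theorem 1(a).* Let q be a large power of two, $L=\lfloor q^\varepsilon/4\rfloor$ and $t=\lfloor\varepsilon L\rfloor$. Consider the scheme with $W=\Sigma=\mathbb F_q$ and a single secret, which is on every list. This secret is a polynomial P of degree less than t, so $b=t\log q$. The label of w is P(w). Any t positions determine P, and so the scheme is (2t,1)-hard. Trying all polynomials solves its problem in size at most $2q^{t+1}$.

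The L-th power of this scheme is the problem (1), with $n=q^{2L}$. By Lemma 5, it has a pure DP algorithm of size $2q^{t+1}n\le n^{1+\varepsilon}$, and it is (m,t)-hard for

$$m=(4t)^Lq^t<q^{2\varepsilon L}=n^{\varepsilon}.$$

There are $\sqrt n$ positions, and the lists have length L. By Lemma 4, every BP achieving the factor $n^{1/2-\varepsilon}$ has size at least $q^{t^2}/(2^Ln)=n^{\Omega(L)}$. Finally, $\log n=2L\log q=\Theta(L\log L)$, so $L=\Theta(\log n/\log\log n)$. □

With $q=2^L$ and $t=\lfloor L^{2/3}\rfloor$, the same computation gives a single problem that has pure algorithms of size $n^{1+o(1)}$, while incremental algorithms of polynomial size only achieve factors $n^{1/2-o(1)}$.

## 5. Lower bound for the tradeoff

In problem (1), a fragment can branch t−1 times at every node without determining any secret. This loses too much for Theorem 2(b). We now place secrets at many scales of a binary tree, and let them die out gradually on their way to the leaves. Using one layer per dyadic scale is reminiscent of the tree codes of Evans, Klugerman and Schulman (see [10]). To tell whether secrets reach a set of leaves, we use the capacity and second moment method from percolation on trees, as in Lyons [9].

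Fix a depth D and a power of two $R=2^J\le D$. The positions are the leaves of the complete binary tree of depth D. Nodes are binary strings, and |u| is the depth of u. An *interval* is a segment $[i,i+\Delta]\subseteq[0,D]$ such that $\Delta\in\{1,2,4,\dots,R\}$ and Δ divides i. There are fewer than 2D intervals. The maximal ones split [0,D] into $\rho\le D/R+J$ parts.

By [1], for all N and $0<\eta\le 1$ there is an explicit multiset $\Omega\subseteq\mathbb F_2^N$ of size $O((N/\eta)^2)$ such that $|\mathbb E_{\omega\in\Omega}(-1)^{\varphi(\omega)}|\le\eta$ for every nonzero linear form φ. Expanding the indicator function of a subspace into characters shows that any j independent linear forms vanish simultaneously with probability within η of $2^{-j}$.

We take $\eta=D^{-4}$ and $N=2D(D+1)$, and read each $\omega\in\Omega$ as a tuple of affine maps $\omega_1,\dots,\omega_D:\mathbb F_2^D\to\mathbb F_2^2$. Nodes are padded with zeros when used as arguments. The size of Ω is polynomial in D. By repeating Ω, we may assume $|\Omega|\ge D$.

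For every interval $[i,i+\Delta]$, every node u of depth i and every $\omega\in\Omega$, there is a secret $(u,\Delta,\omega)$ of b = D bits. We say that it is *born* at u. Its *c-th checkpoints*, for $c=1,2,\dots$, are the descendants of u at distance $2^{c+3}\Delta$. The secret *reaches* a node v of the subtree of u if $\omega_c(v')=0$ for every c and every c-th checkpoint v′ on the path from u to v, including v.

The label of a leaf consists of the values of the secrets that reach it. The list of a leaf consists of all secrets born at its ancestors, so its length is at most $2D|\Omega|$. We call this the *tree scheme*, and put

$$B=33(J+1)D|\Omega| .$$

**Lemma 6.** *The labels of the tree scheme have at most B bits. With $\Sigma=\{0,1\}^B$, its problem has a pure DP algorithm of size at most $2^{3B}$.*

*Proof.* Fix a node v and a length Δ. On the path from the root to v, secrets with this Δ are born at no more than D nodes u, spaced Δ levels apart. If the path from u to v contains exactly c checkpoints, then its length is less than $2^{c+4}\Delta$. So there are at most $2^{c+4}$ such nodes u, and from each of them at most $(4^{-c}+\eta)|\Omega|$ of these secrets reach v. In total this is at most $(32+D\eta)|\Omega|\le33|\Omega|$. Summing over the J+1 lengths, the secrets reaching v have at most B bits.

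For an assignment α to the secrets reaching v, let $g(v,\alpha)$ be the maximum weight of the labeled leaves below v, given α. At a leaf, this is a variable. A secret reaching a son v′ of v either reaches v or is born at v′. Hence

$$g(v,\alpha)=\sum_{v'\text{ son of }v}\ \max_{\alpha'}g(v',\alpha'),$$

where α′ ranges over the assignments consistent with α. The size is at most $2^{D+B}+2^{D+2B+1}\le2^{3B}$. □

Let u be a node and U a set of leaves. For leaves w, w′ below u, let $y_u(w,w')$ be the distance from u to their lowest common ancestor. Define the *capacity* of U at u by

$$\frac1{\operatorname{cap}(u,U)}=\min_\nu\ \mathbb E_{w,w'\sim\nu}\big(1+y_u(w,w')\big)^2 .$$

Here ν ranges over the probability distributions on the leaves of U below u, and w, w′ are independent. If there are no such leaves, the capacity is 0. The capacity is at most 1, is monotone in U, and equals 1 when u itself is a leaf in U.

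The next two lemmas form a dichotomy. A set of large capacity determines many secrets, while for a set of small capacity, the total capacity grows by at most a constant factor across the interval.

**Lemma 7.** *If $[|u|,|u|+\Delta]$ is an interval and $\operatorname{cap}(u,U)\ge1/(4\Delta^2)$, then U determines at least $\frac34|\Omega|$ of the secrets $(u,\Delta,\omega)$.*

*Proof.* It suffices to show that this many secrets reach a leaf of U. Let γ be the number of checkpoints on a path from u to a leaf. For γ = 0 there is nothing to prove. Otherwise $2^{\gamma+3}\le D$, so both $4^\gamma\eta$ and $16^\gamma\eta$ are at most 1/64. Take an optimal ν and a random $\omega\in\Omega$, and let X be $4^\gamma$ times the ν-measure of the leaves reached by $(u,\Delta,\omega)$.

Reaching a given leaf imposes 2γ independent linear equations on ω. Hence $\mathbb EX\ge63/64$. Suppose that the paths to w and w′ have c checkpoints in common. The values of an affine map at two distinct points are independent linear forms in its coefficients, so reaching both leaves imposes $2(2\gamma-c)$ independent equations. Moreover, either c = 0 or $2^{c+3}\Delta\le y_u(w,w')$. In both cases $4^c\le1+y_u(w,w')^2/(64\Delta^2)$. Therefore

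$$\mathbb EX^2\le\mathbb E_{w,w'}4^{c}+16^\gamma\eta\le1+\frac1{16}+\frac1{64}=\frac{69}{64}.$$

By the Cauchy–Schwarz inequality, $\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2>3/4$. □

**Lemma 8.** *Let $|u|+\Delta\le D$, and let Γ be the sum of $\operatorname{cap}(v,U)$ over the descendants v of u at distance Δ. If $\Delta=1$ or $\operatorname{cap}(u,U)<1/(4\Delta^2)$, then $\Gamma\le6\operatorname{cap}(u,U)$.*

*Proof.* Assume Γ > 0. Choose v with probability $\operatorname{cap}(v,U)/\Gamma$, and then a leaf according to an optimal distribution for v. For two leaves below different nodes v, we have $(1+y_u)^2\le\Delta^2$. For two leaves below the same v, we have $(1+y_u)^2\le2\Delta^2+2(1+y_v)^2$. Summing over the nodes v of positive capacity,

$$\frac1{\operatorname{cap}(u,U)}\le2\Delta^2+2\sum_v\frac{\operatorname{cap}(v,U)^2}{\Gamma^2}\cdot\frac1{\operatorname{cap}(v,U)}=2\Delta^2+\frac2\Gamma .$$

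If the left side exceeds $4\Delta^2$, it follows that it is at most $4/\Gamma$. If Δ = 1, then $\Gamma\le2$, and the right side is at most $6/\Gamma$. □

**Lemma 9.** *For every integer $\mu\ge1$, the tree scheme is $\big(2^{7(\mu+J+D/R)},\ \mu|\Omega|/2\big)$-hard.*

*Proof.* Take a sequence of distinct leaves. For a member w and an interval $[i,i+\Delta]$, let u be the ancestor of w at depth i. The *type* of this interval for w is

- *left*, if the prefix of w has capacity less than $1/(4\Delta^2)$ at u;
- *right*, if this holds for the suffix of w but not for the prefix;
- *mixed*, otherwise.

By Lemma 7, each mixed interval gives at least $|\Omega|/2$ secrets shared at w, and different intervals give different secrets. So assume that every member has fewer than μ mixed intervals. We have to bound the number of members.

For a member w, start with the ρ maximal intervals, and keep halving those that are mixed and have length greater than 1. This gives a forest with at most $\rho+2\mu$ intervals. Its final intervals split [0,D] into at most $\rho+\mu$ parts. The *pattern* of w is the sequence of the types of all intervals of this forest, in preorder. The pattern determines the forest, and there are at most $4^{\rho+2\mu}$ patterns.

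Let U be the set of members having a given pattern, and put $\Phi(i)=\sum_{|u|=i}\operatorname{cap}(u,U)$. Take a final interval $[i,i+\Delta]$ with Δ > 1, and a node u of depth i having a leaf of U below it. If the interval is of type left, consider the last member w of U below u. All leaves of U below u lie in the prefix of w, and so $\operatorname{cap}(u,U)<1/(4\Delta^2)$. If it is of type right, the first such member gives the same conclusion.

By Lemma 8, we thus have $\Phi(i+\Delta)\le6\Phi(i)$ for every final interval, including those of length 1. Since $\Phi(0)\le1$ and $\Phi(D)=|U|$, we get $|U|\le6^{\rho+\mu}$. So the sequence has at most $4^{\rho+2\mu}6^{\rho+\mu}\le2^{7(\rho+\mu)}$ members. □

*Proof of Theorem 2(b).* Take the tree scheme with $D=\log d$, where $R=2^J$ is the largest power of two not exceeding D/k. By Lemma 6, its problem has a pure DP algorithm of size $s\le2^{3B}$, and B is polynomial in D. The scheme has $n\le2^{2B}$ ground elements and lists of length $h\le B$.

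Apply Lemma 9 with $\mu=660k(J+1)$. The scheme is (m,K)-hard with $bK=10kB$. Since $D/R<2k$, we also have

$$m=2^{O(k(J+1))}\le(2D/k)^{O(k)}\le\Big(1+\frac{\ln d}k\Big)^{Ck}$$

for an absolute constant C. The last step uses $2z\le(1+z\ln2)^2$. By Lemma 4, every BP achieving a factor smaller than d/m has size at least $2^{10kB-3B}\ge2^{7kB}>7s^{k+1}+1$. □

## 6. Lower bound of order $n^{\Omega(\log n)}$

The ground set of the tree scheme is large compared to its solutions, because the labels are long. We shorten the labels by encoding them with polynomials, and then take a power.

Let $q=2^D$ and $t=B/D$. Read the label of a leaf w of the tree scheme as a polynomial $P_w$ of degree less than t over $\mathbb F_q$. The *encoded scheme* has the same secrets. Its positions are the $q^2$ pairs $(w,\xi)$ with $\xi\in\mathbb F_q$. Such a position has the label $P_w(\xi)$ and the list of w.

**Lemma 10.** *The problem of the encoded scheme has a pure DP algorithm of size at most $2^{4B}$. If the tree scheme is (m,K)-hard, then the encoded scheme is $((m+2t)q,K)$-hard.*

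*Proof.* In the algorithm of Lemma 6, replace each variable $x_{w,P}$ by $\sum_\xi x_{(w,\xi),P(\xi)}$. The size becomes at most $2^{3B}+q^22^B+q^3\le2^{4B}$.

Take a sequence of more than $(m+2t)q$ distinct positions. For each of the q leaves w, mark the first t and the last t members of the form $(w,\xi)$, or all of them if there are fewer than 2t. More than mq members are unmarked, and they involve more than m leaves. Pick one unmarked member for each of these leaves, and order the leaves as the picked members occur. In this sequence of positions of the tree scheme, at least K secrets are shared at some leaf w.

The prefix of the member picked for w contains t positions $(w',\xi)$ for every leaf w′ in the prefix of w. Their labels determine $P_{w'}$. The same holds for the suffixes. So these K secrets are also shared at the member picked for w. □

*Proof of Theorem 1(b).* Let $\delta=\varepsilon/7$, let R be the smallest power of two with $R\ge1/\delta$, and let D be large. Then J is a constant and t is polynomial in D. By Lemma 9 with $\mu=\lceil\delta D\rceil$, the tree scheme is (m,K)-hard with $m\le q^{15\delta}$ and $K\ge\delta D|\Omega|/2$. In particular, $2(m+2t)\le q^{16\delta}$.

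Take the L-th power of the encoded scheme, where $L=|\Omega|\ge D$. It has $q^{2L}$ positions and $n=q^{3L}$ ground elements, so $\log n=3DL$ and $B=11(J+1)\log n$. By Lemmas 5 and 10, its problem has a pure DP algorithm of size at most $2^{4B}n=n^{O(1)}$. With $j=\lceil\delta L\rceil\le2\delta L$, the same lemmas show that the power is $(m',jK)$-hard for

$$m'=\big(2(m+2t)q\big)^Lq^{2j}\le q^{(1+20\delta)L}.$$

We have $q^{2L}/m'\ge n^{(1-20\delta)/3}>n^{1/3-\varepsilon}$. The secrets have D bits, and the lists have length at most $2DL^2$. By Lemma 4, the logarithm of the size of every BP achieving the factor $n^{1/3-\varepsilon}$ is at least

$$\tfrac12\delta^2D^2L^2-2DL^2-3DL=\Omega(\log^2n).\qquad\square$$

We do not know whether a single problem can combine the factor of Theorem 1(a) with the size bound of Theorem 1(b). Nor do we know whether Theorem 2(b) remains true when s is required to be polynomial, rather than quasi-polynomial, in d.
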